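# Oracle Complexity of Disjunctive Closures for Convex Mixed 0-1 Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many linearizations, meaning evaluations of a function and its gradient, are needed to compute the bound given by the simple disjunctive closure. Consider a differentiable, Lipschitz, convex objective over a box in $n$ variables, $p$ of them binary, and an accuracy $\epsilon\le n^{-12}$. For $p\ge2$ and $n\ge8$, the rank one bound takes $\Theta(pn\log(1/\epsilon))$ linearizations in the worst case, with or without randomization. For $1\le k<p$ and $n\ge4p$, the deterministic complexity of the rank $k$ bound is
$$\Theta\Big(2^k\,\frac{p!}{(p-k)!}\;n\log\frac1\epsilon\Big),$$
with absolute constants. In particular, the rank $p-1$ bound costs $\Omega(p!)$ times as many linearizations as the optimal value of the mixed integer problem. The lower bound rests on instances that force the closure to distinguish the orders in which disjunctions are applied. The upper bound extends to nonlinear constraints, up to a feasibility tolerance.

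## 1 Introduction

This work concerns the amount of nonlinear information needed to optimize over disjunctive closures. We consider convex mixed integer nonlinear programs of the form
$$\begin{aligned}\text{minimize}\quad&c^Tx\\ \text{subject to}\quad&g_j(x)\le0\quad\forall j\in J,\\&x\in X,\quad x_I\in\{-1,1\}^p,\end{aligned}\tag{MINLP}$$
where $I=\{1,\dots,p\}$, the set $X$ is a polytope in $Q=[-1,1]^n$, and the functions $g_j$ are convex and differentiable. Writing binary values as $\pm1$ is an affine change of variables that simplifies the formulas.

An important special case is
$$\min\{f(x)\mid x\in Q,\ x_I\in\{-1,1\}^p\},\tag{P}$$
which takes the form (MINLP) once the objective is moved into a constraint $f(x)\le\eta$. We write $\mathcal F_n$ for the class of differentiable convex functions on $\mathbb R^n$ with $\|\nabla f\|_1\le1$.

Stubbs and Mehrotra [14] extended the lift-and-project cuts of Balas, Ceria, and Cornuéjols [2] to convex problems. Kılınç, Linderoth, and Luedtke [8, 9] showed that, in the limit, equally strong cuts can be obtained from linear programs built from linearizations of the $g_j$. Bonami [4] and Lodi, Tanneau, and Vielma [10] give other separation methods.

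The procedure of [8] was used to estimate the bound from the *rank one closure*, the relaxation defined by all single variable disjunctive cuts. It closed 69% of the integrality gap on average over 207 instances, but reached an eight hour limit on 37 of them. This raises the question of how far such a computation can be improved. All disjunctions involve the same nonlinear functions, so one might hope that linearizations found for a few of them would serve for the rest.

The question becomes sharper at higher rank. The standard extended formulation of the rank $k$ closure has
$$N(p,k)=2^k\frac{p!}{(p-k)!}$$
copies of the relaxation, one for each *ordered* way of fixing $k$ binary variables. These copies lie on only $2^k\binom pk$ faces of the cube, and at rank $p$ one copy per face is enough. The remaining factor $k!$ therefore looks like an artifact of the formulation.

We show that neither saving is possible in the worst case, if the nonlinear functions are accessed only through values and gradients. For (P) with $f\in\mathcal F_n$ and $\epsilon\le n^{-12}$, we prove the following.

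- For $p\ge2$ and $n\ge8$, estimating the rank one bound within $\epsilon$ takes $\Theta(pn\log(1/\epsilon))$ linearizations, for deterministic and randomized algorithms alike.
- For $1\le k<p$ and $n\ge4p$, the rank $k$ bound takes $\Theta(N(p,k)\,n\log(1/\epsilon))$ linearizations deterministically. Randomization saves at most a factor $O(2^k)$, and only a constant factor when $\epsilon\le4^{-k}n^{-12}$.
- For pure binary problems, the bound of rank $\lfloor n/4\rfloor-1$ takes $n^{\Omega(n)}$ linearizations, although $2^n$ evaluations solve the problem exactly.

These statements concern the value of the closure itself. We also show that a valid bound *at least as strong*, up to $\epsilon$, can be found without the factor $k!$.

The closest earlier results come from information-based complexity. Nemirovski and Yudin [12] proved that continuous convex minimization takes $\Theta(n\log(1/\epsilon))$ evaluations at high accuracy. Basu, Jiang, Kerger, and Molinaro [3] proved a lower bound of order $2^p(n-p)\log(1/\epsilon)$ for the mixed integer optimum, under a Lipschitz condition in the continuous variables. They place a separate continuous problem at each binary vector. We also combine separate continuous problems, but must place order $k!$ of them on a typical face.

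Dong, Jiang, Lee, Padmanabhan, and Ye [6] minimize sums of convex functions of total dimension $D$ with $O(D\log(D/\epsilon))$ evaluations, and nearly match this with a lower bound. Our upper bound follows their idea of refining inner and outer information one block at a time. Their lower bound does not apply to closures, whose blocks are all copies of one set. We know of no earlier oracle lower bound that captures the dependence of a closure on $p$ or $k$.

In §2 we review the extended formulation and fix the model of computation. The upper bound is proved in §3. We construct the hard instances in §4 and derive the lower bounds in §5. Some open questions appear in §6.

## 2 Disjunctive Closures for MINLPs

Let $R$ be a compact convex set whose first $p$ coordinates lie in $[-1,1]$, such as the continuous relaxation of (MINLP). Its simple disjunctive closure is
$$\mathcal C(R)=\bigcap_{i\in I}\operatorname{conv}\{x\in R\mid x_i\in\{-1,1\}\}.$$
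The rank $k$ closure $\mathcal C^k(R)$ is obtained by applying this operator $k$ times. We write $z_k(R)=\min\{c^Tx\mid x\in\mathcal C^k(R)\}$, with value $+\infty$ if the set is empty. Throughout, $1\le k\le p$.

A *path* is a sequence $\tau=((i_1,s_1),\dots,(i_h,s_h))$ with $0\le h\le k$, distinct indices $i_l\in I$, and signs $s_l=\pm1$. We write $i\in\tau$ if the index $i$ occurs in $\tau$, and $\tau(i,s)$ for the extension of $\tau$ by one pair. The $N(p,k)$ paths of length $k$ are *leaves*.

A *tree* assigns a weight $\lambda_\tau\ge0$ and a point $x^\tau$ to every path, so that $\lambda_\emptyset=1$ and
$$\lambda_\tau(1,x^\tau)=\sum_{s=\pm1}\lambda_{\tau(i,s)}\big(1,x^{\tau(i,s)}\big)\qquad\text{whenever }|\tau|<k,\ i\in I,\ i\notin\tau.\tag{1}$$
We also require $x^\tau_{i_l}=s_l$ for each pair of $\tau$ when $\lambda_\tau>0$. Points of weight zero play no role. The tree is *over* $R$ if its leaves of positive weight have their points in $R$. Its *root* is $x^\emptyset$.

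The following description is standard (see [2, 11, 14]).

**Lemma 1.** *The set $\mathcal C^k(R)$ consists of the roots of trees over $R$.*

*Proof.* Given a point of $\mathcal C^k(R)$, split it recursively on every unused index, using the definition of $\mathcal C$. A coordinate equal to $\pm1$ keeps its value in all descendants of positive weight, so the result is a tree over $R$.

Conversely, take a tree over $R$. We show by induction on $j$ that $x^\tau\in\mathcal C^j(R)$ whenever $\lambda_\tau>0$ and $|\tau|\le k-j$. The case $j=0$ follows from convexity. In the inductive step, (1) supplies the required convex combination for $i\notin\tau$. For $i\in\tau$, the point $x^\tau\in\mathcal C^{j-1}(R)$ already has $x_i^\tau=\pm1$. □

For (P), choose $U\ge\max_Qf$ and let $z_k(f)$ be the minimum of $\eta$ over the rank $k$ closure of
$$R_f=\{(x,\eta)\mid x\in Q,\ f(x)\le\eta\le U\}.$$
Given a tree over $Q$, define values on its paths of positive weight by
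$$V_\sigma=f(x^\sigma)\ \text{ for leaves }\sigma,\qquad V_\tau=\max_{i\in I,\ i\notin\tau}\ \sum_{s=\pm1}\frac{\lambda_{\tau(i,s)}}{\lambda_\tau}V_{\tau(i,s)}\ \text{ otherwise}.\tag{2}$$

**Lemma 2.** *For every convex $f:\mathbb R^n\to\mathbb R$, the number $z_k(f)$ is the minimum of $V_\emptyset$ over all trees over $Q$.*

*Proof.* In a tree over $R_f$, induction from the leaves gives $\eta^\tau\ge V_\tau$. Conversely, given a tree over $Q$, put $\eta^\emptyset=V_\emptyset$ and work downward, maintaining $V_\tau\le\eta^\tau\le U$. For each $i\notin\tau$, give the children the values $(1-t)V_{\tau(i,s)}+tU$, with $t\in[0,1]$ chosen to make their weighted mean equal to $\eta^\tau$. This produces a tree over $R_f$. □

Thus $z_k(f)$ does not depend on $U$, and $z_p(f)$ is the optimal value of (P). Moreover,
$$|z_k(f)-z_k(f')|\le\max_Q|f-f'|.\tag{3}$$

An algorithm knows all the linear data. It learns about the nonlinear functions by choosing a point and receiving their values and gradients there. We count this as one *linearization* and place no limit on other computation. A randomized algorithm must succeed with probability at least $2/3$ on each instance. All algorithms are assumed measurable, and all counts are worst-case.

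## 3 Computation of the Closure with Few Linearizations

Our aim in this section is to select a small set $\mathcal K\subset X$ for which the polyhedron
$$P_{\mathcal K}=\{x\in X\mid g_j(\bar x)+\nabla g_j(\bar x)^T(x-\bar x)\le0\ \ \forall j\in J,\ \bar x\in\mathcal K\}$$
nearly reproduces the closure bound of the relaxation $R$.

As in the implementation of [8], we measure the violation at a point in proportion to its weight. For $0<\epsilon\le1$, let $z_k^\epsilon$ be the minimum of $c^Tx^\emptyset$ over trees over $X$ that satisfy
$$2^k\lambda_\sigma\,g_j(x^\sigma)\le\epsilon\qquad\text{for all leaves }\sigma\text{ and all }j\in J.$$
For $x\in X$, define a linear function of $r=(r_0,\tilde r)\in\mathbb R^{n+1}$ by
$$\ell_{j,x}(r)=r_0\,g_j(x)+\nabla g_j(x)^T(\tilde r-r_0x).$$
We assume the data are scaled so that $c$ and the coefficient vectors of all $\ell_{j,x}$ have 1-norm at most one.

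Write $N=N(p,k)$. Represent a tree by the vectors $u_\sigma=2^k\lambda_\sigma(1,x^\sigma)$ at its leaves. Trees over $X$ then form a known polytope $\mathcal L$, which we may assume is nonempty. By (1),
$$\frac1N\sum_\sigma u_\sigma=(1,x^\emptyset).\tag{4}$$
The objective is therefore $c(u)=\frac1N\sum_\sigma c^T\tilde u_\sigma$, which is 1-Lipschitz in the $\infty$-norm.

We search simultaneously for a tree and for a dual certificate. A certificate is a tuple $\phi=(\phi_\sigma)$ of affine functions on $\mathbb R^{n+1}$, identified with their coefficient vectors. Put $\phi(u)=\frac1N\sum_\sigma\phi_\sigma(u_\sigma)$ and $\rho=\epsilon/(8(n+2))$. The search starts from the compact convex set
$$\mathcal B_0=\left\{(u,\phi)\ \middle|\ \begin{array}{l}\operatorname{dist}_\infty(u,\mathcal L)\le\rho,\qquad\frac1N\sum_\sigma\|\phi_\sigma\|_\infty\le7/\epsilon,\\[2pt] c(u')+\phi(u')\ge c(u)+\epsilon/2\quad\forall u'\in\mathcal L\end{array}\right\}$$
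in dimension $d=N(2n+3)$. Algorithm 1 applies the center of gravity method to this set. Each linearization yields a cut on either the tree or the certificate.

> $\mathcal B\leftarrow\mathcal B_0$, $\mathcal K\leftarrow\emptyset$
> **while** $\operatorname{vol}(\mathcal B)\ge(2\rho)^d$ **do**
>  Let $(\hat u,\hat\phi)$ be the centroid of $\mathcal B$
>  Choose $\bar u\in\mathcal L$ with $\|\bar u-\hat u\|_\infty\le\rho$, and a leaf $\sigma$ with $\hat\phi_\sigma(\bar u_\sigma)>0$
>  Write $\bar u_\sigma=r_0(1,x)$ with $x\in X$, linearize at $x$, and add $x$ to $\mathcal K$
>  **if** $r_0\,g_j(x)>\epsilon/2$ for some $j$ **then** add $\ell_{j,x}(u_\sigma)\le\epsilon/4$ to $\mathcal B$
>  **else** add $\phi_\sigma(\bar u_\sigma)\le0$ to $\mathcal B$
> **end while**
> **return** $\mathcal K$

Algorithm 1: Selection of linearization points.

The required leaf exists because the last condition in $\mathcal B_0$ gives $\hat\phi(\bar u)\ge\epsilon/2-\rho>0$. Once $\mathcal K$ is known, $z_k(P_{\mathcal K})$ is the value of a linear program.

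**Theorem 1.** *Under the scaling above, Algorithm 1 uses $O(N(p,k)\,n\log(2n/\epsilon))$ linearizations, and*
$$z_k^\epsilon-\epsilon\le z_k(P_{\mathcal K})\le z_k(R).$$

*Proof.* Each added inequality is violated by the centroid. For the first type, this holds because $\ell_{j,x}(\hat u_\sigma)>\epsilon/2-\rho>\epsilon/4$. By Grünbaum's theorem [7], a halfspace that excludes the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

The $N$-tuples of vectors in $\mathbb R^a$ whose average $\infty$-norm is at most $t$ form a set of volume
$$\frac{(2^aa!)^N(Nt)^{Na}}{(Na)!}\le(2et)^{Na}.$$
By (4), the blocks $u_\sigma$ of a point in $\mathcal B_0$ have average norm at most $1+\rho\le7/\epsilon$. Hence $\operatorname{vol}(\mathcal B_0)\le(14e/\epsilon)^d$, and the iteration bound follows.

Since $R\subseteq P_{\mathcal K}$, we have $z_k(P_{\mathcal K})\le z_k(R)$. Suppose that $z^*=z_k(P_{\mathcal K})<z_k^\epsilon-\epsilon$, and let $u^*$ be an optimal tree over $P_{\mathcal K}$. We will find a cube of side $2\rho$ in the final set $\mathcal B$, contradicting the stopping rule.

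Let $\mathcal A$ be the closed convex hull of the zero tuple and all tuples whose only nonzero entry has the form $(6N/\epsilon)(\ell_{j,x}-\epsilon/2)$. For $u\in\mathcal L$, convexity of the $g_j$ gives
$$\max_{\phi\in\mathcal A}\phi(u)=\frac6\epsilon\max\Big\{0,\ \max_{\sigma,j}2^k\lambda_\sigma g_j(x^\sigma)-\frac\epsilon2\Big\}.$$
If $u$ is feasible in the definition of $z_k^\epsilon$, then $c(u)>z^*+\epsilon$. Otherwise the displayed quantity exceeds $3$, while $c(u)\ge-1$ and $z^*+\epsilon\le2$. The minimax theorem therefore gives $\phi^0\in\mathcal A$ with
$$c(u)+\phi^0(u)\ge z^*+\epsilon\qquad\forall u\in\mathcal L.\tag{5}$$
Like every member of $\mathcal A$, this tuple satisfies $\frac1N\sum_\sigma\|\phi^0_\sigma\|_\infty\le6/\epsilon$ and
$$\phi^0_\sigma(r_0(1,x))\le0\quad\text{if }x\in X,\ r_0\ge0,\text{ and }r_0\,g_j(x)\le\epsilon/2\text{ for all }j.\tag{6}$$

Put $\phi^*_\sigma(r)=\phi^0_\sigma(r)-\rho(1+(n+1)r_0)$. Let $(u,\phi)$ be any point within $\infty$-distance $\rho$ of $(u^*,\phi^*)$. For $r=r_0(1,x)$ with $r_0\ge0$ and $x\in X$, we have
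$$\phi^0_\sigma(r)-2\rho(1+(n+1)r_0)\le\phi_\sigma(r)\le\phi^0_\sigma(r).\tag{7}$$
By (4), (5) and (7), every $u'\in\mathcal L$ satisfies
$$c(u')+\phi(u')\ge z^*+3\epsilon/4\ge c(u)+\epsilon/2.$$
Each coefficient of $\phi$ differs from that of $\phi^0$ by at most $\epsilon/8$, so $(u,\phi)\in\mathcal B_0$.

This point satisfies all cuts of the first type, because $\ell_{j,x}(u^*_\sigma)\le0$ for $x\in\mathcal K$. It satisfies all cuts of the second type by (6) and (7). The whole cube therefore survives. □

**Corollary 1.** *For $f\in\mathcal F_n$ and $0<\epsilon\le1$, a deterministic algorithm can compute*

*(a) $z_k(f)$ within $\epsilon$, using $O(N(p,k)\,n\log(2n/\epsilon))$ linearizations;*

*(b) a number $z$ with $z_k(f)-\epsilon\le z\le z_p(f)$, using $O(2^k\binom pk n\log(2n/\epsilon))$ linearizations.*

*Proof.* Subtract $f(0)$, so that $|f|\le1$ on $Q$. Apply Theorem 1 with $X=[-1,1]^{n+1}$, objective $\eta$, and $g=(f(x)-\eta)/4$. In a tree feasible for $z_k^\epsilon$, induction in (2) gives $\lambda_\tau(V_\tau-\eta^\tau)\le4\epsilon\,2^{-|\tau|}$. Hence $z_k^\epsilon\ge z_k(f)-4\epsilon$, and replacing $\epsilon$ by $\epsilon/5$ proves (a).

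For (b), call a tree *symmetric* if $\lambda_\tau(1,x^\tau)$ depends only on the set of pairs in $\tau$. This is the identification made by Sherali and Adams [13]. Symmetric trees over $X$ form a polytope with $2^k\binom pk$ distinct leaf blocks, whose average is still $(1,x^\emptyset)$. The proof of Theorem 1 applies unchanged to this polytope.

Let $z$ be the optimal value over symmetric trees over the resulting $P_{\mathcal K}$. Restricting to symmetric trees can only increase $z_k^\epsilon$, so $z\ge z_k^\epsilon-\epsilon$. Every feasible mixed integer point is the root of a symmetric tree, with weight one on the paths that agree with it. Thus $z\le z_p(f)$. Rescale $\epsilon$ as before. □

Taking $k=p$ in (b) recovers the familiar fact that the optimal value of (P) can be estimated with $O(2^pn\log(2n/\epsilon))$ linearizations.

## 4 Instances That Record the Order of Disjunctions

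We now construct objectives for which the $k!$ leaves on a face cannot be merged. The idea is to let the signs along a path drive a walk in the plane. Each binary variable carries a copy of the walk, and that copy stops when the variable is fixed. For most paths, the stopped positions identify the order of the variables.

Let $q=\min\{p,\lfloor n/4\rfloor\}$ and assume $1\le k<q$. Write $x=(y,v,w)$, where
$$y=(x_1,\dots,x_q),\qquad v=(v_1,\dots,v_q)\in(\mathbb R^2)^q,\qquad w\in\mathbb R^m,\quad m=n-3q\ge n/4.$$
If $p>q$, some coordinates of $v$ and $w$ are binary as well. From here on, $\|\cdot\|$ is the Euclidean norm.

Let $\Sigma$ be the set of leaves that use only indices in $[q]=\{1,\dots,q\}$, so $|\Sigma|=N(q,k)$. An *order* is a sequence of $k$ distinct indices in $[q]$. Each order is followed by $2^k$ leaves of $\Sigma$.

Given vectors $\gamma_1,\dots,\gamma_q\in\mathbb R^2$ of length $1/q$, and a path $\sigma$ with pairs $(i_l,s_l)$ and indices in $[q]$, put
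$$W(y)=\sum_{i=1}^qy_i\gamma_i,\qquad W_l^\sigma=\sum_{h=1}^ls_h\gamma_{i_h}.$$
We omit the superscript when the path is clear. Note that $W_0=0$ and $\|W_l\|\le1$. Call $\sigma\in\Sigma$ *active* if $s_k=1$ and the points $W_0,\dots,W_{k-1}$ are pairwise at least $q^{-3}$ apart.

**Lemma 3.** *The vectors $\gamma_i$ can be chosen so that at least $3|\Sigma|/8$ leaves are active.*

*Proof.* Choose them independently and uniformly on the circle of radius $1/q$. Fix $\sigma$ and $0\le a<b\le k-1$, and condition on all vectors except $\gamma_{i_b}$. The event $\|W_b-W_a\|<q^{-3}$ confines this vector to an arc of angle at most $2\arcsin(q^{-2})\le\pi q^{-2}$. It therefore has probability at most $q^{-2}/2$.

There are fewer than $q^2/2$ pairs $(a,b)$, so each leaf with $s_k=1$ is active with probability at least $3/4$. Taking expectations proves the claim. □

Fix such vectors. For $\sigma\in\Sigma$, define the convex functions
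$$e_\sigma(x)=\sum_{j\in[q],\ j\notin\sigma}\big(|y_j|+\|v_j-W(y)\|\big),$$
$$H_\sigma(x)=\sum_{l=1}^k\big(2W_{l-1}^Tv_{i_l}-\|W_{l-1}\|^2\big)+10q^2e_\sigma(x)-41q^3\sum_{l=1}^k(1-s_ly_{i_l}).$$
The first sum in $H_\sigma$ is the tangent to $\sum_{i\in\sigma}\|v_i\|^2$ at the stopped positions. The second term keeps unfixed variables near zero and their copies near the walk. The last term suppresses $H_\sigma$ away from its own face.

For each active $\sigma$, let $\psi_\sigma:\mathbb R^m\to\mathbb R$ be a convex function with values in $[0,1]$ on $[-1,1]^m$. For the other leaves let $\psi_\sigma=0$. Our objective is
$$f(x)=\max_{\sigma\in\Sigma}\big\{H_\sigma(x)+q^{-6}\psi_\sigma(w)\big\}.\tag{8}$$
Let $\beta_\sigma$ be the minimum of $\psi_\sigma$ on $[-1,1]^m$. For an order $\pi$, let $\beta(\pi)$ be the average of $\beta_\sigma$ over the leaves following $\pi$. Finally, put
$$\kappa_\sigma=\sum_{l=0}^{k-1}\|W_l^\sigma\|^2,\qquad\bar\kappa=\binom k2q^{-2}.$$
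For every order, the mean of $\kappa_\sigma$ under uniform signs is $\bar\kappa$. The next theorem shows that the closure detects the minima $\beta_\sigma$ along each order separately.

**Theorem 2.** *The function (8) has the following properties.*

*(a) If all $\beta_\sigma$ are zero, then $z_k(f)\le\bar\kappa$.*

*(b) For every order $\pi$, we have $z_k(f)\ge\bar\kappa+q^{-6}\beta(\pi)/2$.*

*Proof.* (a) We exhibit a tree over $Q$. Give a path $\tau$ of length $h$ with indices in $[q]$ the weight $2^{-h}$, and set
$$y_{i_l}=s_l,\quad v_{i_l}=W_{l-1}\quad(l\le h),\qquad\qquad y_j=0,\quad v_j=W_h\quad(j\notin\tau).$$
Set $w=0$ if $h<k$. At sibling leaves $\tau(i,1)$ and $\tau(i,-1)$, set $w=w^*$ and $w=-w^*$ respectively, where $w^*$ minimizes $\psi_{\tau(i,1)}$ on $[-1,1]^m$. These choices satisfy (1), and $\psi_\sigma(w^\sigma)=0$ for every $\sigma\in\Sigma$.

From the first step at which a path uses an index outside $[q]$, let each split change only the coordinate $x_i$ being fixed, with conditional weights $(1\pm x_i)/2$. The leaves so obtained have $y\in\{0,\pm1\}^q$ with fewer than $k$ nonzero entries.

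On $Q$, the first sum in $H_\sigma$ is at most $2k$, and $e_\sigma\le4q$. Thus, whenever $s_ly_{i_l}\le0$ for some pair of $\sigma$,
$$H_\sigma+q^{-6}\psi_\sigma\le2k+40q^3+1-41q^3\le0.\tag{9}$$
In particular, $f\le0$ at all leaves outside $\Sigma$.

We claim that $f(x^\tau)\le\kappa_\tau$ for $\tau\in\Sigma$. By (9), it is enough to consider terms of (8) for which $\sigma$ has the same set of pairs as $\tau$. For these,
$$H_\sigma(x^\tau)=\kappa_\tau-\sum_{i\in\sigma}\|v_i^\tau-v_i^\sigma\|^2.$$
If $\sigma=\tau$ or $\sigma$ is inactive, then $\psi_\sigma(w^\tau)=0$, and the term is at most $\kappa_\tau$.

Otherwise, let $l$ be the first position where $\sigma$ and $\tau$ differ. The index $i$ in position $l$ of $\tau$ occupies a position $l'>l$ in $\sigma$. Then $v_i^\tau=W^\sigma_{l-1}$ and $v_i^\sigma=W^\sigma_{l'-1}$. Since $\sigma$ is active, their squared distance is at least $q^{-6}\ge q^{-6}\psi_\sigma(w^\tau)$. This proves the claim.

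Now, for paths $\tau$ of length $h$ with indices in $[q]$, backward induction in (2) gives
$$V_\tau\le\sum_{l<h}\|W_l\|^2+(k-h)\|W_h\|^2+\binom{k-h}2q^{-2}.$$
Indeed, the mean of $\|W_h\pm\gamma_i\|^2$ is $\|W_h\|^2+q^{-2}$. For each unused $i\in[q]$, the right side is therefore the mean of the corresponding expressions at the two children. An index outside $[q]$ contributes at most zero to the maximum in (2). Hence $V_\emptyset\le\bar\kappa$.

(b) Fix any tree over $Q$. For an order $\pi=(i_1,\dots,i_k)$, the weights of the leaves following $\pi$ form a probability distribution, with expectation $E_\pi$. By (1), the points $x^{(0)},\dots,x^{(k)}$ along the random path form a martingale. By (2), $V_\emptyset\ge E_\pi f(x^\sigma)$. Define
$$\Delta=\max_\pi E_\pi\,e_\sigma(x^\sigma).$$

Fix $\pi$, a depth $l<k$, and $j\in[q]\setminus\{i_1,\dots,i_l\}$. Because $k<q$, some order begins with $i_1,\dots,i_l$ and avoids $j$. The point $x^{(l)}$ has the same distribution under both orders. Jensen's inequality along the second order gives
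$$E_\pi\Big[|y_j^{(l)}|+\|v_j^{(l)}-W(y^{(l)})\|\Big]\le\Delta.\tag{10}$$

The difference $W(y^{(l)})-W_l$ is the sum of $y_j^{(l)}\gamma_j$ over the unfixed indices, so its expected norm is at most $\Delta$. Consequently $E_\pi\|v^{(l)}_{i_{l+1}}-W_l\|\le2\Delta$. Since $W_l$ is determined at depth $l$, the martingale property yields
$$E_\pi\big[W_l^Tv^{(k)}_{i_{l+1}}\big]=E_\pi\big[W_l^Tv^{(l)}_{i_{l+1}}\big]\ge E_\pi\|W_l\|^2-2\Delta.$$
The last term of $H_\sigma$ vanishes at $x^\sigma$. Summing over $l$, we obtain
$$V_\emptyset\ge E_\pi\big[\kappa_\sigma+q^{-6}\beta_\sigma\big]-4k\Delta+10q^2E_\pi\,e_\sigma(x^\sigma).$$

The conditional mean of $s_{l+1}$ at depth $l$ is $y^{(l)}_{i_{l+1}}$. Couple the signs one at a time with independent uniform signs. By (10), the first disagreement occurs at any given step with probability at most $\Delta/2$. The two distributions are thus within total variation distance $k\Delta/2$.

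We have $0\le\kappa_\sigma+q^{-6}\beta_\sigma\le k$ and $4k+k^2/2\le5q^2$. It follows that, for every order $\pi$,
$$V_\emptyset-\bar\kappa\ge q^{-6}\beta(\pi)-5q^2\Delta+10q^2E_\pi\,e_\sigma(x^\sigma).$$
An order attaining $\Delta$ gives $V_\emptyset-\bar\kappa\ge5q^2\Delta$. The order in the statement gives $V_\emptyset-\bar\kappa\ge q^{-6}\beta(\pi)-5q^2\Delta$. Adding these inequalities and applying Lemma 2 completes the proof. □

Inequality (10) requires an order that avoids a given variable. No such order exists at full rank, which is why the construction does not make the mixed integer optimum equally hard.

## 5 Lower Bounds on the Number of Linearizations

It remains to choose functions $\psi_\sigma$ whose minima are hard to find, and to make the objective differentiable. For the first step we use nested intervals as in Nemirovski and Yudin [12]. The analysis follows the string guessing approach of Braun, Guzmán, and Pokutta [5].

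Fix an integer $L\ge1$. For each active $\sigma$ and each $a\in[m]$, take a string of bits $b_{\sigma,a,1},\dots,b_{\sigma,a,L}\in\{-1,1\}$. For each active $\sigma$, also take $\beta_\sigma\in\{0,9^{-L}\}$. Define
$$t_{\sigma,a,l}=2\sum_{h<l}3^{-h}b_{\sigma,a,h},\qquad\chi_{\sigma,a,l}(w)=3^{-l}\big(3^{-l}-b_{\sigma,a,l}(w_a-t_{\sigma,a,l})\big),$$
$$\psi_\sigma(w)=\max\Big\{\beta_\sigma,\ \max_{a,l}\chi_{\sigma,a,l}(w)\Big\}.$$
This function takes values in $[0,1]$ on $[-1,1]^m$. The point with coordinates $w_a=t_{\sigma,a,L+1}$ lies in that cube and satisfies $b_{\sigma,a,l}(w_a-t_{\sigma,a,l})\ge3^{-l}$ for all $a,l$. The minimum of $\psi_\sigma$ is therefore $\beta_\sigma$, in agreement with our earlier notation.

Write $f_{b,\beta}$ for the resulting function (8). Its Euclidean Lipschitz constant is at most
$$2\sqrt k+30q^3+41q^3\sqrt k+1\le45q^4.$$
It is the maximum of the *bit pieces* $H_\sigma+q^{-6}\chi_{\sigma,a,l}$ and the *floor pieces* $H_\sigma+q^{-6}\beta_\sigma$, where $\beta_\sigma=0$ for inactive leaves.

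List the bit pieces lexicographically by $(\sigma,a,l)$, followed by the floor pieces. At a query point, let the oracle return the function value and the minimum norm subgradient of the first piece attaining it. This is a Borel selection of subgradients of $f_{b,\beta}$.

**Lemma 4.** *Run an algorithm making at most $T$ queries on $f_{b,0}$, with $b$ uniformly random. There is a set $S$ of active leaves, depending on $b$ and the algorithm's random choices, such that*
$$E|S|\le\frac{2T}{mL}.$$
*With the same random choices, the run on $f_{b,\beta}$ is identical whenever $\beta$ vanishes on $S$.*

*Proof.* The quantity
$$U_{\sigma,a,l}(w)=3^{-l}\big(3^{-l}+|w_a-t_{\sigma,a,l}|\big)$$
depends only on the bits preceding position $l$. It is at least $\chi_{\sigma,a,l}(w)$, with equality for at least one value of $b_{\sigma,a,l}$. Since $|t_{\sigma,a,l+1}-t_{\sigma,a,l}|=2\cdot3^{-l}$, we also have
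$$U_{\sigma,a,1}\ge U_{\sigma,a,2}\ge\dots\ge U_{\sigma,a,L}\ge9^{-L}.\tag{11}$$

We simulate the oracle while reading each string from left to right. A bit piece is *known* once its bit has been read. A floor piece is known once its leaf has no unread bits, and only then do we inspect $\beta_\sigma$.

At a query point, give the first unread piece of each string the provisional value $H_\sigma+q^{-6}U_{\sigma,a,l}$. Among the known and provisional pieces, select the first one of largest value. If it is known, answer with it. Otherwise read its bit. If its true value equals its provisional value, answer with it; if not, repeat the selection.

By (11), the true value of each unknown piece is bounded by a provisional value at the same or an earlier place in the list. The simulation therefore answers with the first true maximizer, as required.

Each newly read bit is uniform given the past, and ends the current query with probability at least $1/2$. At most $2T$ bits are thus read in expectation. Let $S$ consist of the active leaves all of whose $mL$ bits are read. The bound on $E|S|$ follows, and the simulation never inspects $\beta_\sigma$ for an active leaf outside $S$. □

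To pass to differentiable functions, we use the following extension theorem.

**Theorem 3** (Azagra and Mudarra [1, Theorem 2]). *Let $K\subset\mathbb R^n$ be compact, and let $h:K\to\mathbb R$ and $G:K\to\mathbb R^n$ be continuous. Suppose that $h(x)\ge h(x')+G(x')^T(x-x')$ for all $x,x'\in K$, with $G(x)=G(x')$ whenever equality holds. Then there is a convex $F\in C^1(\mathbb R^n)$ with $F=h$ and $\nabla F=G$ on $K$, whose Lipschitz constant is at most $5\max_K\|G\|$.*

**Lemma 5.** *Suppose an algorithm estimates $z_k$ within $\epsilon\le1$ on $\mathcal F_n$ using $T$ linearizations. Then some algorithm with $T$ queries estimates every $z_k(f_{b,\beta})$ within $2n^5\epsilon$, with probability at least $3/5$. If the first algorithm is deterministic, so is the second.*

*Proof.* We may assume that the given algorithm stops after at most $T$ queries on any sequence of answers. For $f=f_{b,\beta}$, put
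$$h(x)=f(x)+\epsilon\sqrt{1+\|x\|^2}.$$
Let $G(x)$ be the oracle's subgradient plus the gradient of the added term. The function $h$ is strictly convex, and $\|G\|\le46q^4\le n^4/5$. Run the algorithm with the answers $n^{-5}(h(x),G(x))$, and multiply its output by $n^5$.

The expected number of queries falling in a set defines a finite Borel measure. By Lusin's theorem, there is a compact set $K$ on which $G$ is continuous and which contains all queries with probability at least $14/15$. In the deterministic case, take $K$ to be the set of queries. Add a finite net of $Q$ to $K$, which preserves the continuity of $G$ on $K$.

By strict convexity, Theorem 3 applies. It gives a convex $C^1$ function $F$ with Lipschitz constant at most $n^4$, so $n^{-5}F\in\mathcal F_n$. If the net is fine enough, then $|F-f|\le n^5\epsilon$ on $Q$.

Whenever all queries lie in $K$, our run coincides with the run on $n^{-5}F$. By (3), the error is at most $2n^5\epsilon$ with probability at least $2/3-1/15=3/5$. □

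We can now prove the main lower bound.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $q=\min\{p,\lfloor n/4\rfloor\}$, $1\le k<q$, and $0<\epsilon\le n^{-12}$, and put*
$$T_0=c_0\,N(q,k)\,n\log(1/\epsilon).$$
*To estimate $z_k(f)$ within $\epsilon$ for all $f\in\mathcal F_n$,*

*(a) a deterministic algorithm needs more than $T_0$ linearizations;*

*(b) a randomized algorithm needs more than $2^{-k}T_0$ linearizations;*

*(c) a randomized algorithm needs more than $T_0$ linearizations if $\epsilon\le4^{-k}n^{-12}$.*

*Proof.* Take $L=\lceil\frac1{12}\log_9(1/\epsilon)\rceil$. Since $m\ge n/4$, we can choose $c_0$ so that $T_0\le|\Sigma|mL/72$. Since $q\le n/4$,
$$q^{-6}9^{-L}\ge400\,n^{-6}\epsilon^{1/12}=400\,n^5\epsilon\,(n^{12}\epsilon)^{-11/12}.\tag{12}$$
In each case, suppose an algorithm within the stated budget exists, and apply Lemmas 5 and 4. We will choose $\beta$ so that
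$$z_k(f_{b,\beta})-z_k(f_{b,0})>4n^5\epsilon.\tag{13}$$
No single output is then within $2n^5\epsilon$ of both values.

*Case (a).* Here $E|S|\le|\Sigma|/36$. Fix $b$ with $|S|\le|\Sigma|/36$. Set $\beta_\sigma=9^{-L}$ on the active leaves outside $S$, and zero elsewhere. There are at least $|\Sigma|/4$ such leaves, so some order has $\beta(\pi)\ge9^{-L}/4$. Theorem 2 and (12) give (13). The two runs are identical, a contradiction.

*Case (b).* Call an order *good* if at least a quarter of its leaves are active. By Lemma 3, at least a sixth of the $2^{-k}|\Sigma|$ orders are good. Choose a good order uniformly, independently of $b$ and the algorithm's random choices. Set $\beta_\sigma=9^{-L}$ on its active leaves, and zero elsewhere. Again (13) holds.

Since $E|S|\le2^{-k}|\Sigma|/36$, the two runs differ with probability at most $1/6$. They are therefore identical and both correct with probability at least $1-\frac25-\frac25-\frac16>0$, a contradiction.

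*Case (c).* Choose one active leaf uniformly and independently, and set $\beta_\sigma=9^{-L}$ only there. Its order has $\beta(\pi)=2^{-k}9^{-L}$. The last factor in (12) is now at least $2^k$, so (13) holds. The runs differ with probability at most $(1/36)/(3/8)<1/6$, and we conclude as in Case (b). □

Combining Theorem 4 with Corollary 1 gives the results announced in §1.

**Corollary 2.** *Consider estimating closure bounds for (P) within $\epsilon\le n^{-12}$ over the class $\mathcal F_n$.*

*(a) If $2\le p\le n$ and $n\ge8$, the deterministic and randomized complexities of $z_1$ are both $\Theta(pn\log(1/\epsilon))$.*

*(b) If $1\le k<p$ and $n\ge4p$, the deterministic complexity of $z_k$ is $\Theta(N(p,k)\,n\log(1/\epsilon))$. The randomized complexity has the same order if $\epsilon\le4^{-k}n^{-12}$.*

*(c) If $p\ge2$ and $n\ge4p$, the deterministic complexity of $z_{p-1}$ is $\Omega(p!)$ times that of the optimal value $z_p$.*

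*(d) If $p=n\ge8$ and $k=\lfloor n/4\rfloor-1$, even randomized algorithms need $\Omega(\lfloor n/4\rfloor!)$ linearizations to estimate $z_k$.*

*Proof.* In this range, $\log(2n/\epsilon)=O(\log(1/\epsilon))$. For (a), we have $q\ge\max\{2,p/8\}$, and Theorem 4(b) applies. For (b), we have $q=p$. Part (c) follows from $N(p,p-1)=2^{p-1}p!$ and Corollary 1(b) with $k=p$. Part (d) follows from Theorem 4(b), since $2^{-k}N(q,k)=q!$ when $k=q-1$. □

A procedure that generates only rank one cuts never produces a bound above $z_1$. If it is guaranteed to reach $z_1-\epsilon$, it is an estimator in our sense. Corollary 2(a) therefore applies to every variant of the closure computation in [8], provided all evaluations of $f$ are counted. No normalization, variable ordering, or sharing of linearizations among disjunctions can bring its worst case below order $n\log(1/\epsilon)$ linearizations per binary variable.

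## 6 Conclusion

For Lipschitz convex objectives over a box, with $n\ge4p$ and $\epsilon\le n^{-12}$, we have determined the deterministic oracle complexity of the simple disjunctive closure at every rank $1\le k<p$, up to absolute constants. It equals the cost of solving one continuous convex problem for each copy in the standard extended formulation. In particular, the copies that differ only in the order of their disjunctions must be paid for separately. The factor $k!$ can be avoided by accepting a valid bound that may be stronger than the closure bound.

These are worst-case statements about values and gradients. They do not limit methods that exploit an explicit algebraic description, such as the separable reformulations of [9]. Algorithm 1 uses exact centroids and is not proposed as a practical routine.

It remains open whether a method based only on cut-generating linear programs can attain the rank one bound of Corollary 2. We also leave open the exact complexity at high rank when $n<4p$, the factor $2^k$ for randomized algorithms at moderate accuracy, and the case of general integer variables.
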